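# A NOTE ON HOW THE MEAN VALUE THEOREM GIVES THE LIMIT OF A SPECTRUM OF PROBABILISTIC MERGING OPERATORS

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of Adamčík's limit theorem on merging nonempty compact convex sets of positive discrete probability functions. The theorem says that, as $r\searrow1$, the representatives selected by the power divergence $D_r$ have limit points, and that each of these is a representative selected by the Kullback–Leibler divergence. Our proof consists of two differentiations, one use of compactness and one use of the mean value theorem. It does not need convexity of the sets. A separate example shows that some Kullback–Leibler representatives may fail to be such limit points, which answers a question of Adamčík.

*Keywords:* probabilistic merging, Kullback–Leibler divergence, Rényi entropy, mean value theorem

*Classification:* 52A99, 94A17

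## 1. INTRODUCTION

When several experts each restrict an unknown probability function to a set, the sets may have no common point. A probabilistic merging operator then selects the probability functions that are jointly closest to them, as measured by a divergence. This note concerns a theorem that links two standard choices of that divergence.

Fix $J>2$ and let $\mathbb D^J$ be the set of all $\mathbf v=(v_1,\dots,v_J)$ with positive coordinates that sum to one. For $\mathbf w,\mathbf v\in\mathbb D^J$ put

$$\mathrm{KL}(\mathbf w\|\mathbf v)=\sum_{j=1}^J w_j\log\frac{w_j}{v_j},\qquad D_r(\mathbf w\|\mathbf v)=\sum_{j=1}^J\big[w_j^r-v_j^r-r(w_j-v_j)v_j^{r-1}\big],$$

where the logarithm is natural. For $1<r\le2$, the function $D_r$ is a multiple of the density power divergence [4]. It is generated by the power sum that appears in the Rényi entropy, and $D_2$ is the squared Euclidean distance.

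Let $W_1,\dots,W_n\subseteq\mathbb D^J$ be nonempty, and let the weights $\lambda_1,\dots,\lambda_n>0$ sum to one. We write $x=(\mathbf w^{(1)},\dots,\mathbf w^{(n)},\mathbf v)$ for a point of

$$X=W_1\times\dots\times W_n\times\mathbb D^J,$$

and define

$$F(r,x)=\sum_{i=1}^n\lambda_iD_r(\mathbf w^{(i)}\|\mathbf v),\qquad K(x)=\sum_{i=1}^n\lambda_i\,\mathrm{KL}(\mathbf w^{(i)}\|\mathbf v).$$

The merged set $\Theta^{D_r}_{\vec\lambda}(W_1,\dots,W_n)$ consists of the last components $\mathbf v$ of the minimisers of $F(r,\cdot)$ over $X$. The set $\Theta^{\mathrm{KL}}_{\vec\lambda}(W_1,\dots,W_n)$ is defined in the same way from $K$. We omit the arguments $W_1,\dots,W_n$ when they are clear.

As in [2], $\lim_{r\searrow1}\Theta^{D_r}_{\vec\lambda}$ denotes the set of limits of all convergent sequences $\mathbf v^{(k)}\in\Theta^{D_{r_k}}_{\vec\lambda}$, where $\{r_k\}$ is any sequence in $(1,2]$ with $r_k\searrow1$. Also as in [2], a subset of $\mathbb D^J$ is called *closed* if it contains the limits of all its convergent sequences. These limits are taken in $\mathbb R^J$, so closed sets are compact.

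The idea of joining the Euclidean and Kullback–Leibler operators through $D_r$ is attributed in [2] to Wilmers. Adamčík [2, Theorem 1.1] proved the following for convex sets.

**Theorem 1.1.** Let $W_1,\dots,W_n\subseteq\mathbb D^J$ be nonempty and closed (that is, compact), and let $\lambda_1,\dots,\lambda_n>0$ sum to one. Then

$$\emptyset\ne\lim_{r\searrow1}\Theta^{D_r}_{\vec\lambda}(W_1,\dots,W_n)\subseteq\Theta^{\mathrm{KL}}_{\vec\lambda}(W_1,\dots,W_n).$$

The only earlier proof known to us is that of [2]. It quotes a lemma on arithmetic means and rescales the divergence by $1/(r-1)$. Adapting an argument of Hawes [7], it then proves uniform convergence on $[\delta,1]^2$ by comparing four pairs of integrals. An argument by contradiction gives convergence of the Kullback–Leibler values, and a subsequence argument finishes the proof.

One could instead apply Berge's maximum theorem [5] or $\Gamma$-convergence to $F(r,x)/(r-1)$. This still requires an analysis of that quotient as $r$ and $x$ vary together. Suguro and Yachimura [8] follow the $\Gamma$-convergence route for a related limit in optimal transport.

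We work with $F$ itself, which is smooth across $r=1$. It vanishes there, and its derivative in $r$ is $K$. The mean value theorem therefore turns the inequality that defines a minimiser into an inequality between derivatives, and this passes to the limit by continuity. No integral representation, uniform estimate or general theorem on convergence of minimisers is needed.

The ingredients are classical. Lemma 3.1 rests on the fact that the mean minimises an average Bregman divergence [3, Proposition 1], which is also used in [2] and which we verify directly. Lemma 3.2 is the counterpart for $D_r$ of the familiar description of Shannon entropy as a derivative of a power sum; see Abe [1]. The mean value theorem in the exponent is used in [8] for a pointwise limit. Our simplification is to apply it to the difference between the objective values of a minimiser and a competitor.

Section 2 gives two examples, the second of which settles the question from [2] of whether the inclusion is always an equality. The whole proof of Theorem 1.1 is in Sections 3 and 4, and it does not use the examples.

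## 2. EXAMPLES

In both examples $J=3$, $n=2$ and $\lambda_1=\lambda_2=\frac12$. The first shows that the theorem would be false for sets that are only closed relative to $\mathbb D^J$.

**Example 2.1.** Let $W_1=\{\mathbf w\in\mathbb D^3;\ w_1=2w_2\}$ and $W_2=\{\mathbf w\in\mathbb D^3;\ w_2=2w_1\}$, and let $1<r\le2$. These convex sets are disjoint, so $F(r,\cdot)>0$ on $X$. On the other hand, $F(r,x)\to0$ when all three components of $x$ approach $(0,0,1)$. Hence $\Theta^{D_r}_{\vec\lambda}=\emptyset$.

The second example shows that the inclusion can be strict for compact convex sets. Its convexity calculation is of the kind studied by Burbea and Rao [6].

**Example 2.2.** Let $I=[\frac13,\frac23]$ and

$$W_1=\Big\{\Big(\tfrac14,\tfrac{3s}4,\tfrac{3(1-s)}4\Big);\ s\in I\Big\},\qquad W_2=\Big\{\Big(\tfrac34,\tfrac t4,\tfrac{1-t}4\Big);\ t\in I\Big\}.$$

Write $\mathbf v=(z,(1-z)u,(1-z)(1-u))$ with $z,u\in(0,1)$, and let $d(s\|u)$ be the Kullback–Leibler divergence of the pair $(s,1-s)$ relative to $(u,1-u)$. Then

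$$K(x)=\text{const}-\tfrac12\log\big(z(1-z)\big)+\tfrac38\,d(s\|u)+\tfrac18\,d(t\|u).$$

This is minimal exactly when $z=\frac12$ and $s=t=u$. Thus

$$\Theta^{\mathrm{KL}}_{\vec\lambda}=\Big\{\Big(\tfrac12,\tfrac u2,\tfrac{1-u}2\Big);\ u\in I\Big\}.$$

Now let $1<r<2$. By Lemma 3.1 below, we may take $\mathbf v$ to be the mean of $\mathbf w^{(1)}$ and $\mathbf w^{(2)}$. Then

$$F(r,x)=g\big(\tfrac14,\tfrac34\big)+g\big(\tfrac{3s}4,\tfrac t4\big)+g\big(\tfrac{3(1-s)}4,\tfrac{1-t}4\big),\tag{1}$$

where $g(a,b)=\frac12(a^r+b^r)-m^r$ and $m=\frac12(a+b)$. The second derivative of $g$ in a direction $(p,q)\ne(0,0)$ is

$$r(r-1)\Big[Q-m^{r-2}\Big(\frac{p+q}2\Big)^2\Big],\qquad\text{where } Q=\frac{a^{r-2}p^2+b^{r-2}q^2}2.$$

For $a>b>0$, the Cauchy–Schwarz inequality and the strict concavity of $a\mapsto a^{2-r}$ give

$$\Big(\frac{p+q}2\Big)^2\le Q\,\frac{a^{2-r}+b^{2-r}}2<Q\,m^{2-r}.$$

So $g$ is strictly convex on the region $a>b>0$. The arguments of the last two terms of (1) lie in this region, hence (1) is strictly convex in $(s,t)\in I^2$. It is also invariant under $(s,t)\mapsto(1-s,1-t)$, so its only minimiser is $s=t=\frac12$. Therefore $\Theta^{D_r}_{\vec\lambda}=\{(\frac12,\frac14,\frac14)\}$ for every $1<r<2$, and

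$$\lim_{r\searrow1}\Theta^{D_r}_{\vec\lambda}=\Big\{\Big(\tfrac12,\tfrac14,\tfrac14\Big)\Big\}\subsetneq\Theta^{\mathrm{KL}}_{\vec\lambda}.$$

## 3. AUXILIARY RESULTS

From now on we assume the hypotheses of Theorem 1.1. The formula for $F(r,x)$ defines a smooth function of all real $r$ and all $x$ with positive coordinates. We differentiate it once in $v_j$ and once in $r$.

Write $\overline{\mathbf w}=\sum_{i=1}^n\lambda_i\mathbf w^{(i)}\in\mathbb D^J$ and

$$C=\{x\in X;\ \mathbf v=\overline{\mathbf w}\}.$$

This set is nonempty and compact, being a continuous image of $W_1\times\dots\times W_n$.

**Lemma 3.1.** For $1<r\le2$, the function $F(r,\cdot)$ attains its minimum over $X$, and all its minimisers lie in $C$.

*Proof.* Fix $\mathbf w^{(1)},\dots,\mathbf w^{(n)}$. Then $F$ is a sum of functions of the separate variables $v_j>0$, and

$$\frac{\partial F}{\partial v_j}=r(r-1)\,v_j^{r-2}\,(v_j-\overline w_j)$$

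has the sign of $v_j-\overline w_j$. So for $x\in X\setminus C$, replacing $\mathbf v$ by $\overline{\mathbf w}$ gives a point of $C$ with a strictly smaller value of $F$. On the compact set $C$, the continuous function $F(r,\cdot)$ attains its minimum. $\square$

**Lemma 3.2.** Let $F'=\partial F/\partial r$. For every $x\in X$,

$$F(1,x)=0\qquad\text{and}\qquad F'(1,x)=K(x).$$

*Proof.* For $w,v>0$, the expression $w^r-v^r-r(w-v)v^{r-1}$ vanishes at $r=1$. Its derivative in $r$ at that point is

$$w\log w-v\log v-(w-v)(1+\log v)=w\log\frac wv-(w-v).$$

On summing over the coordinates of two probability functions, the terms $w-v$ add up to zero. $\square$

## 4. PROOF OF THEOREM 1.1

Take any $r_k\searrow1$ in $(1,2]$ and any $\mathbf v^{(k)}\in\Theta^{D_{r_k}}_{\vec\lambda}$; these sets are nonempty by Lemma 3.1. Let $x_k$ be a minimiser of $F(r_k,\cdot)$ with last component $\mathbf v^{(k)}$. By the same lemma $x_k\in C$, so after passing to a subsequence we have $x_k\to x\in C$.

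The last component of $x$ belongs to $\lim_{r\searrow1}\Theta^{D_r}_{\vec\lambda}$, which is therefore nonempty. If the original sequence $\mathbf v^{(k)}$ was convergent, then this component is its limit. It remains to show that $x$ minimises $K$.

Fix $y\in X$. The function $r\mapsto F(r,y)-F(r,x_k)$ is zero at $r=1$ by Lemma 3.2, and nonnegative at $r=r_k$ by the choice of $x_k$. By the mean value theorem, its derivative is nonnegative at some $s_k\in(1,r_k)$:

$$F'(s_k,x_k)\le F'(s_k,y).$$

Let $k\to\infty$. Since $s_k\to1$, $x_k\to x\in X$ and $F'$ is continuous on $\mathbb R\times X$, Lemma 3.2 gives

$$K(x)=F'(1,x)\le F'(1,y)=K(y).$$

As $y\in X$ was arbitrary, the last component of $x$ lies in $\Theta^{\mathrm{KL}}_{\vec\lambda}$. $\square$
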